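# Limits of drift estimation for discretely observed processes driven by colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential equations with smooth, bounded, uniformly elliptic coefficients, driven by Ornstein–Uhlenbeck noise with correlation time $\varepsilon^2$. The solution is sampled at spacing at least $\varepsilon^{2-\kappa}$ up to a time $T\le\varepsilon^{-\lambda}$. We show that almost every noise of sufficiently high dimension can be deformed, independently of $\varepsilon$, so that its Lévy area changes while, after a compensating change of the drift, the law of the data is asymptotically unchanged in total variation. The required dimension depends only on $\kappa$, $\lambda$ and the number of noise vector fields. A second deformation hides a change of order $\varepsilon^2$ in the drift of the white noise limit, along double Lie brackets of these fields.

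For periodic models with a linearly parametrized limit drift, sampled at spacing at most $\varepsilon^\kappa$, we obtain minimax rates. The rate is $T^{-1/2}$ for additive noise. It is $T^{-1/2}+\varepsilon^2$ if the parametric family contains a nonzero combination of double brackets and the noise ranges over a compact set with nonempty interior in sufficiently high dimension.

## 1 Introduction

White noise is often an idealization of a forcing with a short correlation time $\varepsilon^2$. When the forcing is multiplicative, the limit equation retains a trace of the correlations. Its drift contains the *Lévy area correction*, which involves Lie brackets of the noise vector fields [12, Section 5.1], [5]. Fitting a limit equation to data from the original dynamics is a misspecified problem, for which the usual remedies are subsampling [14, 11] and filtering [1].

Pavliotis, Reich and Zanoni [13] developed the filtering approach for colored noise. They show that filtered estimators recover the limit drift from a continuous trajectory as $T\to\infty$ and then $\varepsilon\to0$, including in an example with a Lévy area correction. In a linear additive example they find a bias of order $\varepsilon^2$, which restricts their formal central limit theorem to $T=\varepsilon^{-\lambda}$ with $\lambda<4$ [13, Section 6.3]. They leave convergence rates and discrete observations open.

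We ask how much of this can be retained, or improved, by an arbitrary estimator based on discrete observations. Can the Lévy area correction be told apart from the rest of the drift? Can the error $\varepsilon^2$ be removed?

Existing work is on the constructive side. Coghi, Nilssen, Nüsken and Reich [3] propose a subsampling procedure for estimating the Lévy area. Dieball, Rydin Gorjão, Lehnertz and Witthaut [4] combine consecutive increments with lagged instrumental variables to recover the drift under scalar additive Ornstein–Uhlenbeck noise. We are not aware of a lower bound that answers either question.

Our main contribution is such a bound, for bounded, smooth, uniformly elliptic coefficients. Given $N$, almost every noise of sufficiently high dimension has nearby noises that imitate an additional drift
$$\sum_{i<j}a_{ij}[V_i,V_j]+\varepsilon^2\sum_{i,j,k,l}\beta_{ijkl}\big[[V_i,V_j],[V_k,V_l]\big],$$
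for all small $a,\beta$. Here the $V_i$ are the noise vector fields. At sampling interval $\Delta$, the error of the imitation in total variation is $O\big((T/\Delta)(\varepsilon^2/\Delta)^N\big)$. The noises depend neither on $\varepsilon$ nor on the vector fields.

The first sum shows that the Lévy area cannot be separated from an unknown drift. The second shows that the limit drift itself is uncertain at order $\varepsilon^2$. For periodic models we match the second bound with an estimator, and the same estimator has no such error when the noise is additive. The horizon $\varepsilon^{-4}$ can therefore be passed in the additive case, while it limits every estimator in the multiplicative models covered by Theorem 3.7(ii).

Sussmann [15] and Friz and Oberhauser [6] showed that nonstandard approximations of Brownian motion can generate arbitrary iterated brackets in the limit. Those results concern the leading order on a fixed time interval. We need two fixed Gaussian noises that agree to order $N$. We first reduce the law of the data to finitely many rational functions of the noise parameters. We then generate the brackets through singular limits, in the spirit of [15] and using the perturbation argument of Kurtz [8]. Finally, a dimension argument turns these limits into exact identities at finite parameter values. The reduction builds on the elimination of fast variables [2, 16]. Matching coefficients in a truncated tensor algebra is the principle behind cubature on Wiener space [10], and moment matching is a classical source of minimax lower bounds [9].

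**Outline.** Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs. Section 5 discusses the scope of the results and the questions that remain.

## 2 Problem setting

Fix integers $d$ and $m$. A *noise of dimension $n$* is a triple
$$p=(A,\sigma,G)\in\mathbb R^{n\times n}\times\mathbb R^{n\times n}\times\mathbb R^{m\times n}$$
in which the eigenvalues of $A$ have positive real parts, $\sigma$ is invertible, and $G$ has rank $m$. These triples form an open set $\mathcal P_n$.

Let $h,V_1,\dots,V_m$ be vector fields on $\mathbb R^d$, identified with first order differential operators. Let $V(x)$ be the matrix with columns $V_i(x)$. We consider
$$
\begin{aligned}
\mathrm dX^\varepsilon_t&=h(X^\varepsilon_t)\,\mathrm dt+V(X^\varepsilon_t)G\,\frac{Y^\varepsilon_t}{\varepsilon}\,\mathrm dt,\\
\mathrm dY^\varepsilon_t&=-\frac{A}{\varepsilon^2}Y^\varepsilon_t\,\mathrm dt+\frac{\sigma}{\varepsilon}\,\mathrm dW_t .
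\end{aligned}\tag{2.1}
$$
This is the system of [13, Section 2] with $g=VG$. The initial point $X_0^\varepsilon=x_0$ is deterministic. The process $Y^\varepsilon$ is stationary, with covariance $\Sigma_\infty$ solving $A\Sigma_\infty+\Sigma_\infty A^\top=\sigma\sigma^\top$.

**Assumption 2.1.** The fields $h,V_1,\dots,V_m$ are smooth and bounded, with bounded derivatives of all orders. The matrix $V(x)V(x)^\top$ is uniformly positive definite.

Set $D=D(p)=G\Sigma_\infty A^{-\top}G^\top$. Its symmetric part $\frac12GA^{-1}\sigma\sigma^\top A^{-\top}G^\top$ is positive definite. As $\varepsilon\to0$, the process $X^\varepsilon$ converges in law to the diffusion with generator
$$\mathcal L=h\cdot\nabla+\sum_{i,j}D_{ij}V_iV_j ,\tag{2.2}$$
see [12, Section 5.1]. The *limit drift* is $h+b_p$, where
$$b_p=\sum_{i,j}D_{ij}(V_i\cdot\nabla)V_j=\sum_{i,j}D^{\rm sym}_{ij}(V_i\cdot\nabla)V_j+\sum_{i<j}D^{\rm skew}_{ij}[V_i,V_j].$$
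This is the correction denoted by $b$ in [13]. The first sum on the right is the Stratonovich correction. We call $D^{\rm skew}$ the *Lévy area* of the noise.

A *$(\Delta,T)$-grid* is a deterministic sequence $0=t_0<t_1<\dots<t_K\le T$, with $K\ge1$, whose gaps are at least $\Delta$. We write $\mathbb P^\varepsilon_{h,p}$ for the law of $(X^\varepsilon_{t_1},\dots,X^\varepsilon_{t_K})$.

## 3 Parameter estimation from discrete observations

The results of this section are proved in Section 4.5.

### 3.1 Lévy area correction

For a skew-symmetric $a\in\mathbb R^{m\times m}$ and an array $\beta=(\beta_{ijkl})$, put
$$J_a=\sum_{i<j}a_{ij}[V_i,V_j],\qquad Q_\beta=\sum_{i,j,k,l}\beta_{ijkl}\big[[V_i,V_j],[V_k,V_l]\big].$$

**Definition 3.1.** A noise $p'$ is an *$(a,\beta)$-deformation of $p$ of order $N$* if $D(p')=D(p)+a$ and the following holds. For every $d$ and all $h,V$ satisfying Assumption 2.1, there is a constant $C$ such that
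$$d_{\rm TV}\Big(\mathbb P^\varepsilon_{h,p},\ \mathbb P^\varepsilon_{h-J_a-\varepsilon^2Q_\beta,\;p'}\Big)\le C\,\frac T\Delta\Big(\frac{\varepsilon^2}{\Delta}\Big)^N\tag{3.1}$$
for all $\varepsilon,\Delta\in(0,1]$, all $x_0$ and $T$, and all $(\Delta,T)$-grids.

The two systems in (3.1) have corrections $b_p$ and $b_p+J_a$. Their limit drifts, computed from their respective coefficients, are $h+b_p$ and $h+b_p-\varepsilon^2Q_\beta$.

**Theorem 3.2.** *For all $m,N\ge1$ there is an $n_0$ with the following property. For each $n\ge n_0$, every $p$ outside a closed Lebesgue null subset of $\mathcal P_n$ satisfies:*

*(i) There is a smooth map $(a,\beta)\mapsto p_{a,\beta}\in\mathcal P_n$, defined near the origin, such that $p_{0,0}=p$ and $p_{a,\beta}$ is an $(a,\beta)$-deformation of $p$ of order $N$.*

*(ii) For every $(a,\beta)$, of any size, $p$ has an $(a,\beta)$-deformation of order $N$, possibly of larger dimension.*

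Taking $a=-D^{\rm skew}(p)$ removes the Lévy area altogether.

**Corollary 3.3.** *Let $\kappa\in(0,1]$ and $\lambda>0$, and let $n$ be sufficiently large in terms of $m,\kappa,\lambda$. For almost every $p\in\mathcal P_n$ there is a noise $p'$ with zero Lévy area that has the following property. Let $h,V$ satisfy Assumption 2.1 and put $h'=h+J_{D^{\rm skew}(p)}$. Then $(h,p)$ and $(h',p')$ have the same limit equation, and*
$$d_{\rm TV}\big(\mathbb P^\varepsilon_{h,p},\mathbb P^\varepsilon_{h',p'}\big)\le C\varepsilon$$
*for all $(\varepsilon^{2-\kappa},\varepsilon^{-\lambda})$-grids. In particular, the two error probabilities of any test between these systems sum to at least $1-C\varepsilon$.*

Thus, in this class, such data cannot attribute part of the limit drift to the Lévy area without prior information on $h$. In [13, Section 5] this information is available, since $h$ is radial while the bracket is a rotation.

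**Remark 3.4.** The exponent $2$ in the sampling condition cannot be increased. Suppose $m=d$, $T\ge1$, and the grid is uniform with $\Delta=o(\varepsilon^2)$. Then
$$\varepsilon\Delta^{-1}V(X^\varepsilon_t)^{-1}(X^\varepsilon_{t+\Delta}-X^\varepsilon_t)=GY^\varepsilon_t+o(1)$$
in $L^2$, uniformly in $t$. The empirical autocovariances of these increments therefore recover the function $u\mapsto G\Sigma_\infty e^{-uA^\top}G^\top$, whose integral over $[0,\infty)$ is $D$. Two noises with different Lévy areas can then be distinguished.

### 3.2 Minimax rate for the limit drift

As in [13], we now let the limit drift be $\theta f$ for a known function $f$.

**Assumption 3.5.** The fields $V_i$ and the function $f\colon\mathbb R^d\to\mathbb R^\ell$ are smooth and $2\pi$-periodic in each variable. The matrix $VV^\top$ is positive definite, and the components of $f$ are linearly independent. The parameter $\theta$ lies in a closed ball $\Theta\subset\mathbb R^{d\times\ell}$ of positive radius. The unknown noise $p$ lies in a nonempty compact set $\mathcal K\subset\mathcal P_n$, and $h=\theta f-b_p$.

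We observe $X_k:=X^\varepsilon_{k\Delta}\in\mathbb R^d$ for $0\le k\le T/\Delta$. The minimax risk is
$$\mathcal R=\inf_{\widehat\theta}\ \sup_{\theta\in\Theta,\ p\in\mathcal K}\big(\mathbb E\|\widehat\theta-\theta\|^2\big)^{1/2},$$
where the norm is the Frobenius norm. The estimators in the infimum may use $\varepsilon$ and $V$.

For the upper bound we take the filtered maximum likelihood estimator of [13] and replace the filter by a delay. This gives a lagged instrument, as in [4]. Fix $s\ge2$ and weights $\eta_1,\dots,\eta_s$ such that $\sum_j\eta_j\pi(j)=\int_1^2\pi(t)\,\mathrm dt$ for all polynomials $\pi$ of degree less than $s$. With $K=\lfloor T/\Delta\rfloor-s$, let $\widehat\theta_s$ be the projection onto $\Theta$ of
$$\Big(\sum_{k=0}^{K-1}(X_{k+2}-X_{k+1})\otimes f(X_k)\Big)\Big(\Delta\sum_{k=0}^{K-1}\sum_{j=1}^s\eta_j\,f(X_{k+j})\otimes f(X_k)\Big)^{-1}.\tag{3.2}$$
If the inverse does not exist, $\widehat\theta_s$ is the center of $\Theta$. This estimator uses none of $\varepsilon$, $V$ and $p$.

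**Theorem 3.6.** *Let Assumption 3.5 hold and let $\kappa\in(0,1]$. For all sufficiently small $\varepsilon$, all $\varepsilon^{2-\kappa}\le\Delta\le\varepsilon^\kappa$ and all $T\ge1$,*
$$\sup_{\theta\in\Theta,\ p\in\mathcal K}\big(\mathbb E\|\widehat\theta_s-\theta\|^2\big)^{1/2}\le C\big(T^{-1/2}+\Delta^s+\varepsilon^2\big),$$
*with $C$ independent of $\varepsilon,\Delta,T$. If $V$ is constant, the term $\varepsilon^2$ can be omitted.*

**Theorem 3.7.** *Let Assumption 3.5 hold, and let $\kappa\in(0,1]$ and $\lambda>0$. The following estimates hold for all sufficiently small $\varepsilon$, uniformly over $\varepsilon^{2-\kappa}\le\Delta\le\varepsilon^\kappa$ and $1\le T\le\varepsilon^{-\lambda}$.*

*(i) If $V$ is constant, then $\mathcal R\asymp T^{-1/2}$.*

*(ii) Suppose that*
$$Q_\beta=\vartheta f\quad\text{for some }\beta\text{ and some }\vartheta\in\mathbb R^{d\times\ell}\setminus\{0\}.\tag{3.3}$$
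*If $n$ is sufficiently large in terms of $m,\kappa,\lambda$, and $\mathcal K$ has nonempty interior, then*
$$\mathcal R\asymp T^{-1/2}+\varepsilon^2 .$$

*Both rates are attained by $\widehat\theta_s$ when $\kappa s\ge\max\{2,\lambda/2\}$. The lower bounds do not require $\Delta\le\varepsilon^\kappa$.*

For $T=\varepsilon^{-\lambda}$, the parametric rate is therefore attainable for every $\lambda$ in case (i), and exactly for $\lambda\le4$ in case (ii). The lower bounds remain valid when the samples carry independent measurement errors, since adding such errors cannot increase total variation distances.

**Example 3.8.** Let $d=1$, $V=(1,\cos x,\sin x)$ and $f=(1,\cos x,\sin x,\cos2x,\sin2x)^\top$. Then both $h$ and the limit drift are linear combinations of the components of $f$. Condition (3.3) holds because
$$\big[[V_1,V_2],[V_1,V_3]\big]=[-\sin x\,\partial_x,\ \cos x\,\partial_x]=\partial_x .$$

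More generally, in any dimension we have
$$2u\,\partial_1=[u\cos x_1\,\partial_1,\ \sin x_1\,\partial_1]+[\cos x_1\,\partial_1,\ u\sin x_1\,\partial_1].$$
Applying this identity twice writes $f_1\partial_1$ as a combination of double brackets of finitely many periodic fields. Hence, for any $f$, condition (3.3) can be obtained by appending finitely many arbitrarily small noise fields to a given system, even to one with additive noise.

## 4 Asymptotic analysis

We first attach a finite vector of invariants to each noise. We then construct noises whose invariants differ exactly by a change of drift, and show that the invariants determine the law of the data up to a small error. Lastly, we estimate the bias of (3.2).

### 4.1 Invariants of a noise

Fix an integer $M\ge2$. Consider noncommuting letters $e_0,e_1,\dots,e_m$, where $e_0$ has weight $2$ and the others have weight $1$. Write $e_w$ for a word and $|w|$ for its weight. Let $\mathcal A$ be the real algebra generated by the letters, modulo words of weight greater than $M$. Let $\mathcal A_1=\operatorname{span}(e_1,\dots,e_m)$.

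Let $\mathcal H$ be the finite-dimensional space of sums $u=\sum_wu_w(y)e_w$, where $u_w$ is a polynomial on $\mathbb R^n$ of degree at most $M+|w|$. On $\mathcal H$ define
$$\mathsf Lu=\mathcal L_0u+\Big(e_0+\sum_{i=1}^m(Gy)_ie_i\Big)u,\qquad\mathcal L_0=-Ay\cdot\nabla_y+\tfrac12\sigma\sigma^\top:\nabla_y^2 .$$
In this subsection $\sigma$ is allowed to be singular.

Let $\Pi$ denote integration against $\mathcal N(0,\Sigma_\infty)$. On polynomials of bounded degree, $\mathcal L_0$ is block triangular with respect to the degree. Zero is a simple eigenvalue, with projection $\Pi$. The other eigenvalues are negatives of sums of eigenvalues of $A$.

The operator $\mathsf L$ is block triangular with respect to the weight, with diagonal blocks $\mathcal L_0$. Its spectral projection $\mathsf P$ at zero therefore has rank $\dim\mathcal A$, and
$$\|e^{t\mathsf L}(I-\mathsf P)\|\le Ce^{-ct},\qquad t\ge0.\tag{4.1}$$

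Put $R=\Pi\mathsf P\colon\mathcal H\to\mathcal A$ and $\rho=R1$. The weight zero part of $\mathsf P1$ is $1$, so $\rho$ is invertible. Define
$$E=(\mathsf P1)\rho^{-1}\in\mathcal H,\qquad\Lambda=\Pi\mathsf LE\in\mathcal A .$$

**Lemma 4.1.** *The following statements hold.*

*(i) $\Pi E=1$, $E_\emptyset=1$ and $\deg E_w\le|w|$. Moreover, $\mathsf LE=E\Lambda$, and $\mathsf Pu=E\,(Ru)$ for all $u\in\mathcal H$.*

*(ii) The elements $\rho-1$ and $\Lambda$ contain only words of positive even weight. The weight two part of $\Lambda$ is $\Lambda_2=e_0+\sum_{i,j}D_{ij}e_ie_j$.*

*(iii) $E$, $R$ and $\Lambda$ are rational functions of $(A,\sigma,G)$. They have no poles where the eigenvalues of $A$ have positive real parts.*

*Proof.* (i) The first two identities follow from the definition. The degree bound holds because the subspace $\{\deg u_w\le|w|\}$ contains $1$ and is invariant under $\mathsf L$ and under right multiplication by $\mathcal A$.

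The operators $\mathsf L$, $\mathsf P$ and $\Pi$ commute with right multiplication. Hence $z\mapsto Ez$ maps $\mathcal A$ into the range of $\mathsf P$, with left inverse $\Pi$. Comparing dimensions shows that this map is onto. Every $u$ in the range of $\mathsf P$ thus equals $E\,(\Pi u)$. Apply this to $\mathsf LE$ and to $\mathsf Pu$.

(ii) The involution $u_w(y)\mapsto(-1)^{|w|}u_w(-y)$ fixes $1$ and commutes with $\mathsf L$ and $\Pi$. This gives the parity statement. The weight one part of $\mathsf LE=E\Lambda$, together with $\Pi E=1$, shows that the weight one part of $E$ is $\sum_j(GA^{-1}y)_je_j$. Therefore
$$\Lambda_2=e_0+\sum_{i,j}\Pi\big[(Gy)_i(GA^{-1}y)_j\big]e_ie_j=e_0+\sum_{i,j}D_{ij}e_ie_j .$$

(iii) The matrix of $\mathsf L$ is polynomial in the parameters, and $\mathsf P$ is the residue of $(z-\mathsf L)^{-1}$ at zero. The order of vanishing of $\det(z-\mathsf L)$ at zero is constant. Cramer's rule then shows that $\mathsf P$ is rational without poles. The same holds for $\Pi$. Finally, $\rho^{-1}$ is a polynomial in the nilpotent element $\rho-1$. ∎

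The *invariants* of $p$ are
$$F(p)=\Big(\Lambda,\ \sum_w(RE_w)\otimes e_w\Big)\in\mathcal X:=\mathcal A\times(\mathcal A\otimes\mathcal A).$$
The first component describes the slow evolution between observations. The second describes the effect of the fast variables across an observation time.

A *substitution* is a unital algebra endomorphism $\varphi$ of $\mathcal A$ that does not decrease weights. It acts linearly on $\mathcal X$ by $\varphi_*=(\varphi,\varphi\otimes\varphi)$. The construction above, and Lemma 4.1(i), apply equally to
$$\mathsf L^\varphi=\mathcal L_0+\varphi(e_0)+\sum_i(Gy)_i\varphi(e_i).$$
Since $\varphi\mathsf L=\mathsf L^\varphi\varphi$, the map $\varphi$ also intertwines the spectral projections. It fixes scalar polynomials and commutes with $\Pi$. Consequently,
$$\text{the invariants of }\mathsf L^\varphi\text{ are }\varphi_*F(p).\tag{4.2}$$

Let $q\in\mathcal A$ be a combination of words in $e_1,\dots,e_m$ of weight at least two. Let $\varphi_q$ be the substitution that sends $e_0$ to $e_0+q$ and fixes the other letters. Write $\Phi_q=(\varphi_q)_*$, so that $\Phi_q\Phi_{q'}=\Phi_{q+q'}$. We will use
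$$q(a,\beta)=\sum_{i<j}a_{ij}[e_i,e_j]+\sum_{i,j,k,l}\beta_{ijkl}\big[[e_i,e_j],[e_k,e_l]\big].$$

### 4.2 Noises with prescribed invariants

The aim of this subsection is to solve $F(p')=\Phi_{q(a,\beta)}F(p)$. We start with a finite-dimensional form of the limit theorem in [8].

**Lemma 4.2.** *Let $\mathsf K_\omega=\omega^2\mathsf K_2+\omega\mathsf K_1+\mathsf K_0$ be matrices. Suppose that zero is a semisimple eigenvalue of $\mathsf K_2$, with projection $\Pi'$, and that $\Pi'\mathsf K_1\Pi'=0$. On the range of $\Pi'$ define*
$$\overline{\mathsf K}=\Pi'\mathsf K_0\Pi'-\Pi'\mathsf K_1\mathsf K_2^{-1}\mathsf K_1\Pi',$$
*where the inverse is taken on $\ker\Pi'$. Suppose that a closed disc around zero contains no nonzero eigenvalue of $\overline{\mathsf K}$ or of $\mathsf K_\omega$, $\omega\ge1$. Then, as $\omega\to\infty$, the spectral projections at zero satisfy*
$$\mathsf P_\omega\to\overline{\mathsf P}\,\Pi',\qquad\mathsf K_\omega\mathsf P_\omega\to\overline{\mathsf K}\,\overline{\mathsf P}\,\Pi' .$$
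*The convergence is uniform over compact sets of matrices $\mathsf K_0$ that admit a common disc.*

*Proof.* Write $z-\mathsf K_\omega$ in blocks with respect to $\operatorname{ran}\Pi'\oplus\ker\Pi'$. The second diagonal block has inverse $-\omega^{-2}\mathsf K_2^{-1}+O(\omega^{-3})$, and the off-diagonal blocks are $O(\omega)$. The Schur complement is $z-\overline{\mathsf K}+O(\omega^{-1})$. On the boundary of the disc we thus have
$$(z-\mathsf K_\omega)^{-1}=(z-\overline{\mathsf K})^{-1}\Pi'+O(\omega^{-1}).$$
Integrate this against $1$ and against $z$. ∎

Call a linear map $\Phi$ of $\mathcal X$ *realizable* if the following holds. For every $n$, every compact $\mathcal C\subset\mathcal P_n$ and every $\delta>0$, there are an $n'$ and a continuous map $\iota\colon\mathcal C\to\mathcal P_{n'}$ with
$$\sup_{p\in\mathcal C}\|F(\iota(p))-\Phi F(p)\|\le\delta .$$
Compositions of realizable maps are realizable, because $\iota(\mathcal C)$ is compact. Limits of realizable maps are realizable, because $F(\mathcal C)$ is bounded.

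The next proof uses two operations. A fast rotating component adds a bracket to the drift. A fast vibration averages all vector fields along one direction. Averaging does not commute with taking brackets, and the discrepancy is a double bracket.

**Lemma 4.3.** *The map $\Phi_{q(a,\beta)}$ is realizable for every $(a,\beta)$.*

*Proof.* Introduce an auxiliary Ornstein–Uhlenbeck process $\xi\in\mathbb R^3$ with generator
$$\mathcal L'=(\xi_2-\xi_1)\partial_1+(\xi_3-\xi_2)\partial_2-\xi_3\partial_3+c_0\partial_3^2 .$$
Let $\Pi'$ be its stationary average, and choose $c_0>0$ so that $\Pi'\xi_1^2=1$. Put $\dot\xi_i=\mathcal L'\xi_i$ for $i=1,2$. The identities $\Pi'\mathcal L'(\xi_i\xi_j)=0$ and $\xi_2=\xi_1+\dot\xi_1$ give
$$\Pi'(\dot\xi_i\xi_i)=0,\qquad\Pi'(\dot\xi_1\xi_2)=-\Pi'(\dot\xi_2\xi_1)=\Pi'(\dot\xi_1^2)=:c_1>0 .$$

We append $\xi$, accelerated by a factor $\omega^2$, to a noise $p\in\mathcal C$. The enlarged diffusion matrix is singular. By Lemma 4.1(iii), for each fixed $\omega$ it can be made invertible at the cost of an arbitrarily small change in $F$, uniformly on $\mathcal C$. We may therefore ignore this degeneracy.

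In Steps 1 and 2, all nonzero eigenvalues are eigenvalues of $\mathcal L_0+\omega^2\mathcal L'$ or of $\mathcal L_0$. They stay uniformly away from zero, as Lemma 4.2 requires.

*Step 1: brackets.* For $v_1,v_2\in\mathcal A_1$, choose the new columns of $G$ so that the enlarged operator is
$$\mathsf L+\omega(\dot\xi_1v_1+\dot\xi_2v_2)+\omega^2\mathcal L' .$$
Lemma 4.2 applies with
$$\overline{\mathsf K}=\mathsf L-\Pi'\big[(\dot\xi_1v_1+\dot\xi_2v_2)(\xi_1v_1+\xi_2v_2)\big]=\mathsf L-c_1[v_1,v_2].$$
The invariants are continuous functions of $\mathsf P_\omega$ and $\mathsf K_\omega\mathsf P_\omega$. By (4.2) they converge to $\Phi_{-c_1[v_1,v_2]}F(p)$. After rescaling $v_1$, we conclude that $\Phi_{[v_1,v_2]}$ is realizable.

*Step 2: averaging.* For $v\in\mathcal A_1$, choose the new columns so that the enlarged operator is $\mathsf L_\omega=\mathsf L+\omega^2(\mathcal L'+\dot\xi_1v)$. Left multiplication by $e^{\pm\xi_1v}$ preserves the enlarged space $\mathcal H$. Since $\mathcal L'$ is of first order in $\xi_1$,
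$$e^{\xi_1v}\,\mathsf L_\omega\,e^{-\xi_1v}=\omega^2\mathcal L'+e^{\xi_1v}\,\mathsf L\,e^{-\xi_1v}.$$
Apply Lemma 4.2 to the right-hand side, with $\mathsf K_1=0$. The limit operator is $\mathsf L^{\alpha_v}$, where $\alpha_v$ is the substitution
$$\alpha_v(e_i)=\Pi'\big[e^{\xi_1v}e_ie^{-\xi_1v}\big]=\exp\big(\tfrac12\operatorname{ad}_v^2\big)e_i,\qquad0\le i\le m,$$
and $\operatorname{ad}_v=[v,\cdot\,]$. The spectral projection of $\mathsf L_\omega$ therefore converges to $e^{-\xi_1v}\,\mathsf P^{\alpha_v}\,\Pi'e^{\xi_1v}$.

Put $\gamma=\Pi'e^{\pm\xi_1v}=e^{v^2/2}$. The definitions of $E$, $\Lambda$ and $R$ now give
$$E^{(\omega)}\to e^{-\xi_1v}\alpha_v(E)\gamma^{-1},\qquad\Lambda^{(\omega)}\to\gamma\,\alpha_v(\Lambda)\gamma^{-1},$$
and, for scalar polynomials $\pi(y)$ and $\pi'(\xi_1)$ of total degree at most $M$,
$$R^{(\omega)}(\pi\pi')\to\gamma\,\alpha_v(R\pi)\,\Pi'\big[e^{\xi_1v}\pi'\big].$$
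Hence the invariants converge to $\Gamma_v(\alpha_v)_*F(p)$, where $\Gamma_v$ is the linear map given by
$$\Gamma_v(z_0,\ z_1\otimes z_2)=\Big(\gamma z_0\gamma^{-1},\ \Pi'\big[\gamma z_1e^{\xi_1v}\otimes e^{-\xi_1v}z_2\gamma^{-1}\big]\Big).$$
Thus $\Gamma_v(\alpha_v)_*$ is realizable. We have $\Gamma_v\to I$ as $v\to0$. Also, $\Gamma_v$ commutes with every $\Phi_q$, since $\varphi_q$ fixes $v$.

*Step 3: double brackets.* Let $v_1,v_2,v_3\in\mathcal A_1$, and take $v=\delta v_1$ and $q=\delta^{-2}[v_2,v_3]$. By Steps 1 and 2, the map
$$\Phi_q\,\Gamma_v(\alpha_v)_*\,\Phi_{-q}=\Gamma_v\,(\varphi_q\alpha_v\varphi_{-q})_*$$
is realizable. Write $\mathsf N=\exp(\frac12\delta^2\operatorname{ad}_{v_1}^2)$. The substitution $\varphi_q\alpha_v\varphi_{-q}$ sends $e_i$ to $\mathsf Ne_i$ for $i\ge1$. It sends $e_0$ to
$$\mathsf Ne_0+\delta^{-2}\big(\mathsf N[v_2,v_3]-[\mathsf Nv_2,\mathsf Nv_3]\big)=e_0+\big[[v_1,v_2],[v_1,v_3]\big]+O(\delta^2),$$
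by the Leibniz rule for $\operatorname{ad}_{v_1}$. Letting $\delta\to0$ shows that $\Phi_{[[v_1,v_2],[v_1,v_3]]}$ is realizable.

It remains to check that these elements span all double brackets. Modulo their span, the multilinear map $[[v_1,v_2],[v_3,v_4]]$ is antisymmetric under the transpositions $(12)$, $(34)$ and $(13)$. It is therefore totally antisymmetric. It also changes sign under the even permutation $(13)(24)$, so it vanishes modulo that span. Scalar factors can be absorbed into $v_2$, and $\Phi_q\Phi_{q'}=\Phi_{q+q'}$. The lemma follows. ∎

These approximations involve diverging parameters and achieve no exact equality. The next result removes both defects.

**Proposition 4.4.** *There is an $n_0=n_0(m,M)$ such that, for $n\ge n_0$ and all $p$ outside a closed null subset of $\mathcal P_n$, the equation*
$$F(p')=\Phi_{q(a,\beta)}F(p)\tag{4.3}$$
*has a solution $p'$, of some dimension, for every $(a,\beta)$. For $(a,\beta)$ near zero it has a smooth family of solutions $p_{a,\beta}\in\mathcal P_n$ with $p_{0,0}=p$.*

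*Proof.* Let $\mathcal V_n$ be the Zariski closure of $F(\mathcal P_n)$ in the complexification of $\mathcal X$. The map $F$ is rational and $\mathcal P_n$ is Zariski dense in an affine space, so $\mathcal V_n$ is irreducible.

Appending an independent coordinate with a zero column in $G$ does not change $F$. Hence $\mathcal V_n\subset\mathcal V_{n+1}$. A strict inclusion of irreducible varieties increases the dimension, so $\mathcal V_n=\mathcal V$ for all $n\ge n_0$, for some $n_0$.

Let $q=q(a,\beta)$. By Lemma 4.3, $\Phi_qF(p)$ is a limit of points of $\mathcal V$ for every noise $p$. It therefore belongs to $\mathcal V$. Taking Zariski closures gives $\Phi_q\mathcal V\subset\mathcal V$.

We now use generic smoothness [7, Lemma III.10.5]. For a dominant morphism of irreducible complex varieties, there is a nonempty Zariski open set of points that are mapped to smooth points and at which the differential is onto the tangent space. For $n\ge n_0$, this applies to $F$ at all $p$ outside a closed null subset of $\mathcal P_n$. Fix such a $p$.

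The variety $\mathcal V$ is defined over $\mathbb R$. Near its smooth point $F(p)$, the set $\mathcal V\cap\mathcal X$ is therefore a real manifold of dimension $\dim\mathcal V$. The real differential of $F$ at $p$ has this rank. Thus $F$ has a smooth right inverse $\varsigma$, defined near $F(p)$ in this manifold, with $\varsigma(F(p))=p$. For small $(a,\beta)$ set
$$p_{a,\beta}=\varsigma\big(\Phi_{q(a,\beta)}F(p)\big).$$

For arbitrary $(a,\beta)$, let $\mathcal O$ be a small closed coordinate ball centered at $F(p)$ in the domain of $\varsigma$. Apply Lemma 4.3 on $\mathcal C=\varsigma(\mathcal O)$. We obtain a continuous map
$$\Phi_{-q}\circ F\circ\iota\circ\varsigma\colon\mathcal O\to\mathcal V\cap\mathcal X$$
that is uniformly as close to the identity as we wish. By Brouwer's fixed point theorem it takes the value $F(p)$ at some $z\in\mathcal O$. Then $p'=\iota(\varsigma(z))$ solves (4.3). ∎

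### 4.3 Total variation estimate

Let $h,V$ satisfy Assumption 2.1 and put $V_0=h\cdot\nabla$. For a word $w=i_1\cdots i_k$ write $V_w=V_{i_1}\cdots V_{i_k}$. For $u\in\mathcal H$ and a smooth function $\phi$ on $\mathbb R^d$, define
$$\langle u\rangle\phi\,(x,y)=\sum_{|w|\le M}\varepsilon^{|w|}u_w(y)\,V_w\phi(x).$$
If $\mathcal L^\varepsilon$ is the generator of (2.1), then for $u\in\mathcal H$ and $z\in\mathcal A$,
$$\varepsilon^2\mathcal L^\varepsilon\langle u\rangle\phi\equiv\langle\mathsf Lu\rangle\phi,\qquad\langle u\rangle\langle z\rangle\phi\equiv\langle uz\rangle\phi .\tag{4.4}$$
Here $\equiv$ denotes equality up to the finitely many terms of weight greater than $M$ that are discarded in $\mathcal A$. By Lemma 4.1(ii), $\langle\Lambda_2\rangle=\varepsilon^2\mathcal L$.

From now on, $O(z)$ denotes a function bounded by $Cz(1+|y|)^C$, with $C$ independent of $\varepsilon$, $\Delta$, $x$, $y$ and time. The semigroup $P_t$ of (2.1) preserves such bounds. For the smooth functions $U_t(x,y)$ of polynomial growth used below, Itô's formula gives
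$$(\partial_t-\mathcal L^\varepsilon)U_t=O(z)\ \text{ on }[0,\tau]\quad\Longrightarrow\quad P_\tau U_0=U_\tau+O(\tau z).\tag{4.5}$$

For the rest of this subsection, fix $L\ge1$, take $M=3L+2$, and assume
$$\varepsilon^2\le\Delta\le\varepsilon^{7/4},\qquad\tau\in[\Delta,2\Delta].$$
Set
$$r=\varepsilon^2/\Delta,\qquad\nu=\varepsilon r^{-1/3}.$$
Then $\varepsilon/\nu=r^{1/3}$, $\nu/\sqrt\Delta=r^{1/6}$ and $\varepsilon\le r^4$. In the next two lemmas, $r$ is smaller than a fixed constant.

Fix an even, smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,6L-1$. Write $\psi_\nu$ for the convolution of $\psi$ with this kernel at scale $\nu$.

**Lemma 4.5.** *For a fixed polynomial $\pi(y)$ and all measurable $\psi(x)$ with $|\psi|\le1$,*
$$P_\tau\big[\pi\,(\psi-\psi_\nu)\big]=O(r^L).$$

*Proof.* We condition on all but $d$ Gaussian coordinates of the noise. Start the system at $(x,y)$. Put $g=VG$ and $g^+=g^\top(gg^\top)^{-1}$. Choose $0\le\chi\in C_c^\infty(0,1)$ with integral one, and define
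$$H_t=\frac\varepsilon\tau\chi(t/\tau)\,g^+(x),$$
$$k_t=\sigma^{-1}\big(\varepsilon\dot H_t+\varepsilon^{-1}AH_t\big)=\frac1\tau\sigma^{-1}\Big(\chi(t/\tau)A+\frac{\varepsilon^2}\tau\chi'(t/\tau)I\Big)g^+(x).$$
For small $r$, the matrix $\mathsf Q=\int_0^\tau k_t^\top k_t\,\mathrm dt$ is comparable to $\tau^{-1}I$.

The Gaussian vector $\zeta=\mathsf Q^{-1}\int_0^\tau k_t^\top\mathrm dW_t$ has covariance $\mathsf Q^{-1}$. It is independent of the process $W^\perp_t=W_t-\big(\int_0^tk_{t'}\,\mathrm dt'\big)\zeta$. By linearity, $Y^\varepsilon_t=Y_t^\perp+H_t\zeta$, where $Y^\perp$ is a functional of $W^\perp$. In particular, $Y^\varepsilon_\tau=Y^\perp_\tau$.

Given $W^\perp$, we have $X^\varepsilon_\tau=\Xi(\zeta)$, where $\Xi(z)$ is the value at time $\tau$ of the solution of
$$\dot X=h(X)+\varepsilon^{-1}g(X)Y_t^\perp+\tau^{-1}\chi(t/\tau)\,g(X)g^+(x)z,\qquad X_0=x .$$

For every $j$, the $L^j$ norm of $\varepsilon^{-1}\int_0^\tau|Y_t^\perp|\,\mathrm dt$ is at most
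$$C_j\big(\tau\varepsilon^{-1}(1+|y|)+\sqrt\tau\big)\le C_j\varepsilon^{3/4}(1+|y|).$$
Outside an event of probability $O(\varepsilon^{L/2})=O(r^{2L})$, this integral is therefore at most $\varepsilon^{1/2}$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(r^L)$.

On its complement, and for $|z|\le1$, each derivative in $(X,z)$ of the right-hand side of the differential equation is bounded by a function of $t$ with bounded integral. Grönwall's inequality bounds all derivatives of $\Xi$ by deterministic constants. The first variational equation gives
$$\nabla\Xi(z)=I+\mathsf E(z),\qquad\|\mathsf E(z)\|\le C(\varepsilon^{1/2}+|z|).$$
So $\Xi$ is a diffeomorphism from a fixed ball around zero onto its image, and its inverse has bounded derivatives.

Multiply the density of $\zeta$ by a fixed smooth cutoff that is supported in this ball and equals one near zero. This removes mass at most $Ce^{-c/\tau}\le Cr^L$. The image of the remaining measure under $\Xi$ has a smooth density $\varrho$ with $\|\nabla^j\varrho\|_{L^1}\le C_j\tau^{-j/2}$. Taylor's formula yields
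$$\Big|\int(\psi-\psi_\nu)\varrho\Big|\le\|\varrho-\varrho_\nu\|_{L^1}\le C(\nu/\sqrt\tau)^{6L}\le Cr^L .$$
Multiply by $|\pi(Y_\tau^\perp)|$ and take expectations. ∎

Now let $p,p'$ satisfy (4.3), and write $q=q(a,\beta)$. We compare the systems
$$(h,p)\qquad\text{and}\qquad(h-J_a-\varepsilon^2Q_\beta,\ p').\tag{4.6}$$
We keep $V_0=h\cdot\nabla$ for both. Since $\langle q\rangle=\varepsilon^2J_a+\varepsilon^4Q_\beta$, the second system satisfies (4.4) with the operator $\mathsf L^{\varphi_{-q}}$ built from $p'$. By (4.2), its invariants are $\Phi_{-q}F(p')=F(p)$.

Each system has its own $\mathsf L$, $\mathsf P$, $\Pi$ and $E$. However, *the elements $\Lambda$ and $RE_w$ are common to both*. Lemma 4.5 applies to both, since the second drift and its derivatives are bounded uniformly in $\varepsilon$.

Put $\|\phi\|_k=\max_{j\le k}\nu^j\|\nabla^j\phi\|_\infty$. Since $\nu\le1$, the Leibniz rule gives
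$$\|\varepsilon^{|w|}V_w\phi\|_k\le Cr^{|w|/3}\|\phi\|_{k+|w|}.\tag{4.7}$$

**Lemma 4.6.** *There are linear operators $\mathcal T^\tau_w$, the same for both systems in (4.6), such that for $|\psi|\le1$ and every $k$,*
$$\|\mathcal T^\tau_w\psi\|_k\le C_k,\qquad P_\tau(E_w\psi)=\langle E\rangle\mathcal T^\tau_w\psi+O(r^L).$$

*Proof.* Let $\mathcal L$ be the generator (2.2) of the first system, and put $\mathcal D=\varepsilon^{-2}\langle\Lambda\rangle-\mathcal L$. By Lemma 4.1(ii), $\mathcal D$ involves only words of weight at least four. Hence
$$\|\mathcal D\phi\|_k\le C\varepsilon^{-2}r^{4/3}\|\phi\|_{k+M}=C\Delta^{-1}r^{1/3}\|\phi\|_{k+M}.$$
Differentiating the stochastic flow of the limit diffusion gives $\|e^{t\mathcal L}\phi\|_k\le C_k\|\phi\|_k$ for $t\le2$, uniformly in $\nu\le1$. Define
$$S_t^0=e^{t\mathcal L},\qquad S_t^j=\int_0^te^{(t-t')\mathcal L}\,\mathcal D\,S^{j-1}_{t'}\,\mathrm dt',\qquad S_t=\sum_{j<3L}S_t^j .$$
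For $t\le2\Delta$, induction gives $\|S_t^j\phi\|_k\le Cr^{j/3}\|\phi\|_{k+jM}$. Moreover,
$$\big\|(\partial_t-\varepsilon^{-2}\langle\Lambda\rangle)S_t\phi\big\|_k=\|\mathcal DS_t^{3L-1}\phi\|_k\le C\Delta^{-1}r^L\|\phi\|_{k+3LM}.\tag{4.8}$$

Set $\mathcal T_w^t\psi=S_t\langle RE_w\rangle\psi_\nu$. This operator involves the noise only through its invariants. The first assertion follows from $\|\psi_\nu\|_k\le C_k$.

For either system, consider
$$U_t=\langle E\rangle\mathcal T^t_w\psi+\big\langle e^{t\mathsf L/\varepsilon^2}(I-\mathsf P)E_w\big\rangle\psi_\nu .$$
By (4.1) and (4.7), each term discarded when (4.4) is applied to $U_t$ is $O(r^{(M+1)/3})=O(r^{L+1})$. The identity $\mathsf PE_w=E\,(RE_w)$ thus gives
$$U_0=E_w\psi_\nu+O(r^{L+1}).$$
The identity $\mathsf LE=E\Lambda$ and (4.8) give
$$(\partial_t-\mathcal L^\varepsilon)U_t=O(\varepsilon^{-2}r^{L+1}+\Delta^{-1}r^L)=O(\Delta^{-1}r^L).$$
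By (4.1), the second term of $U_\tau$ is $O(e^{-c/r})$. Now apply (4.5), and use Lemma 4.5 to replace $\psi_\nu$ by $\psi$ in $P_\tau(E_w\psi_\nu)$. ∎

We iterate this estimate along the grid. The point to check is that the errors add up without being amplified.

**Proposition 4.7.** *Let $p,p'$ satisfy (4.3) with $M=3L+2$, and let $\varepsilon^2\le\Delta\le\varepsilon^{7/4}$. On a grid with $K$ gaps, all in $[\Delta,2\Delta]$, the laws of the observations of the two systems (4.6) are within $CKr^L$ in total variation.*

*Proof.* We may assume that $r$ and $Kr^L$ are smaller than fixed constants, since otherwise the bound is trivial. Let $\Psi(x_1,\dots,x_K)$ be measurable with $|\Psi|\le1$.

Define functions $\psi_w^k(x_0,\dots,x_k)$ by backward recursion. Set $\psi^K_\emptyset=\Psi$, set $\psi^K_w=0$ for $w\ne\emptyset$, and put
$$\psi_w^{k-1}(x_0,\dots,x_{k-1})=\Big(\varepsilon^{|w|}V_w\sum_{w'}\mathcal T^{t_k-t_{k-1}}_{w'}\psi^k_{w'}(x_0,\dots,x_{k-1},\cdot)\Big)(x_{k-1}).$$
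The operators act on the last variable, with the others frozen. These functions are common to both systems.

For either system, let $u_k(x_0,\dots,x_k,y)$ be the expectation of $\Psi$ when the observations up to time $t_k$ are frozen at $x_0,\dots,x_k$ and the process is restarted from $(x_k,y)$ at time $t_k$. Then $|u_k|\le1$. We claim that
$$\max_w\|\psi^k_w\|_\infty\le2,\qquad\Big|u_k-\sum_wE_w\psi_w^k\Big|\le\delta_k(y),\qquad\Pi\delta_k\le C_1(K-k)r^L,$$
for some functions $\delta_k$ and a constant $C_1$ independent of $k$ and $K$. This holds for $k=K$ with $\delta_K=0$.

Suppose it holds for $k$. The Markov property and Lemma 4.6 give the second inequality for $k-1$, with
$$\delta_{k-1}(y)=\mathbb E_y\,\delta_k\big(Y^\varepsilon_{t_k-t_{k-1}}\big)+Cr^L(1+|y|)^C .$$
Here $C$ does not depend on $k$, because $\|\psi_w^k\|_\infty\le2$. The invariance of $\Pi$ gives the third inequality.

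Since $\Pi E=1$, averaging the second inequality yields
$$|\psi^{k-1}_\emptyset|\le|\Pi u_{k-1}|+C_1Kr^L\le2 .$$
For $w\ne\emptyset$, estimate (4.7) and Lemma 4.6 give $|\psi_w^{k-1}|\le Cr^{1/3}\le2$. This proves the claim.

At $k=0$, the expectation $\Pi u_0$ of $\Psi$ under either system lies within $C_1Kr^L$ of the same number $\psi^0_\emptyset(x_0)$. ∎

### 4.4 Bias of the estimator

In this subsection Assumption 3.5 holds and $\varepsilon^{2-\kappa}\le\Delta\le\varepsilon^\kappa$. By compactness and Lemma 4.1(iii), the constants are uniform in $(\theta,p)\in\Theta\times\mathcal K$.

**Lemma 4.8.** *For the system started at $(x,y)$,*
$$\mathbb E_{x,y}\Big[X^\varepsilon_{2\Delta}-X^\varepsilon_\Delta-\Delta\,\theta\sum_{j=1}^s\eta_jf(X^\varepsilon_{j\Delta})\Big]=O\big(\Delta(\Delta^s+\varepsilon^2)\big).$$
*If $V$ is constant, the term $\varepsilon^2$ can be omitted.*

*Proof.* Take $M\ge2s+2/\kappa$. Let $\phi$ be smooth, with bounded derivatives of all positive orders. By Lemma 4.1(i),
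$$e^{t\mathsf L/\varepsilon^2}1=Ee^{t\Lambda/\varepsilon^2}\rho+e^{t\mathsf L/\varepsilon^2}(I-\mathsf P)1 .$$
Since $\Lambda$ starts at weight two, the coefficients of both terms are $O((\Delta/\varepsilon^2)^{M/2})$ for $t\le s\Delta$. By (4.4), the function $U_t=\langle e^{t\mathsf L/\varepsilon^2}1\rangle\phi$ therefore satisfies
$$(\partial_t-\mathcal L^\varepsilon)U_t=O\big(\varepsilon^{M-1}(\Delta/\varepsilon^2)^{M/2}\big)=O(\varepsilon^{-1}\Delta^{M/2})=O(\Delta^s).$$

Put $\mathcal G_t=\langle Ee^{t\Lambda/\varepsilon^2}\rho\rangle$. The element $(I-\mathsf P)1$ has no weight zero part, and $\Delta/\varepsilon^2\ge\varepsilon^{-\kappa}$. Hence (4.1) and (4.5) give
$$P_t\phi=\mathcal G_t\phi+O(\Delta^{s+1}),\qquad\Delta\le t\le s\Delta .\tag{4.9}$$

The function $\mathcal G_tf$ is a polynomial in $t$. Its coefficients are $O(1)$, because $t^j\varepsilon^{-2j}$ multiplies only words of weight at least $2j$. The choice of the weights $\eta_j$ then implies
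$$\int_\Delta^{2\Delta}\mathcal G_tf\,\mathrm dt=\Delta\sum_j\eta_j\,\mathcal G_{j\Delta}f+O(\Delta^{s+1}).\tag{4.10}$$

By Lemma 4.1(ii), $\Lambda\rho-\rho\Lambda_2$ starts at weight four. Bounding the discarded terms as above, we obtain
$$\partial_t\mathcal G_t\phi-\mathcal G_t\mathcal L\phi=\varepsilon^{-2}\big\langle Ee^{t\Lambda/\varepsilon^2}(\Lambda\rho-\rho\Lambda_2)\big\rangle\phi+O(\Delta^s)=O(\varepsilon^2+\Delta^s).$$
Take $\phi(x)=x$, for which $\mathcal L\phi=\theta f$. Integrating over $[\Delta,2\Delta]$ and using (4.9) and (4.10) proves the first assertion.

If $V$ is constant, then $h=\theta f$, and we use instead the exact identity
$$\mathbb E_{x,y}\big[X^\varepsilon_{2\Delta}-X^\varepsilon_\Delta\big]=\theta\int_\Delta^{2\Delta}P_tf\,\mathrm dt+\frac1\varepsilon VG\int_\Delta^{2\Delta}e^{-At/\varepsilon^2}y\,\mathrm dt .$$
The last term is $O(e^{-c\varepsilon^{-\kappa}})=O(\Delta^{s+1})$. Equations (4.9) and (4.10) finish the proof. ∎

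### 4.5 Proof of the main results

*Proof of Theorem 3.2.* Take $L=8N+7$ and $M=3L+2$, and apply Proposition 4.4. It suffices to show that every solution $p'$ of (4.3) is an $(a,\beta)$-deformation of order $N$. Comparing the weight two parts of $\Lambda$ gives $D(p')=D(p)+a$.

Since $T\ge\Delta$, the bound (3.1) is trivial when $\Delta<\varepsilon^2$. Otherwise put $\Delta'=\min\{\Delta,\varepsilon^{7/4}\}$, and subdivide each gap into pieces with lengths in $[\Delta',2\Delta']$. Adding observations cannot decrease the total variation distance. By Proposition 4.7, the distance is at most
$$C\,\frac T{\Delta'}\Big(\frac{\varepsilon^2}{\Delta'}\Big)^L .$$
If $\Delta'=\Delta$, this implies (3.1) because $L\ge N$. If $\Delta'=\varepsilon^{7/4}$, it equals $CT\varepsilon^{(L-7)/4}=CT\varepsilon^{2N}$, which implies (3.1) because $\Delta\le1$. ∎

*Proof of Corollary 3.3.* Choose $N\ge(\lambda+3)/\kappa$. For $\Delta=\varepsilon^{2-\kappa}$ and $T=\varepsilon^{-\lambda}$, the right-hand side of (3.1) is at most $C\varepsilon$. Apply Theorem 3.2(ii) with $a=-D^{\rm skew}(p)$ and $\beta=0$. ∎

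*Proof of Theorem 3.6.* Let $\phi$ be smooth, with bounded derivatives of all positive orders. Put $\phi^\varepsilon=\langle E\rangle\phi$, now with $M=2$. Then
$$\phi^\varepsilon=\phi+O(\varepsilon),\qquad\nabla_y\phi^\varepsilon=O(\varepsilon),\qquad\mathcal L^\varepsilon\phi^\varepsilon=\mathcal L\phi+O(\varepsilon).$$
Itô's formula, the Burkholder–Davis–Gundy inequality and the stationarity of $Y^\varepsilon$ give, for $t'\le t$ and $j\ge2$,
$$\Big\|\phi(X^\varepsilon_t)-\phi(X^\varepsilon_{t'})-\int_{t'}^t\mathcal L\phi(X^\varepsilon_u)\,\mathrm du\Big\|_{L^j}\le C_j\big(\sqrt{t-t'}+\varepsilon+\varepsilon(t-t')\big).\tag{4.11}$$
In particular, $\|X^\varepsilon_t-X^\varepsilon_{t'}\|_{L^j}\le C_j\sqrt\Delta$ whenever $t-t'\le s\Delta$. For small $\varepsilon$ we also have $K\Delta\ge T/2$.

The difference between (3.2) and $\theta$ is $\big(\frac1{K\Delta}\sum_kZ_k\big)\widehat{\mathsf H}^{-1}$, where
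$$Z_k=\Big(X_{k+2}-X_{k+1}-\Delta\,\theta\sum_j\eta_jf(X_{k+j})\Big)\otimes f(X_k),\qquad\widehat{\mathsf H}=\frac1K\sum_{k,j}\eta_j\,f(X_{k+j})\otimes f(X_k).$$

Let $(\mathcal F_t)$ be the filtration of (2.1). The variable $Z_k$ is $\mathcal F_{(k+s)\Delta}$-measurable, and $\|Z_k\|_{L^2}\le C\sqrt\Delta$. The centered variables $Z_k-\mathbb E[Z_k\mid\mathcal F_{k\Delta}]$ are orthogonal when their indices differ by at least $s$. Lemma 4.8 bounds the conditional means. Therefore
$$\Big\|\frac1{K\Delta}\sum_kZ_k\Big\|_{L^2}\le C\big(T^{-1/2}+\Delta^s+\varepsilon^2\big),\tag{4.12}$$
without the last term if $V$ is constant.

It remains to control $\widehat{\mathsf H}$. The operator $\mathcal L$ is elliptic on the torus. It has a unique invariant probability measure $\mu$, with a positive density. Hence $\mathsf H=\int f\otimes f\,\mathrm d\mu$ is positive definite, and the equation $\mathcal L\phi=f\otimes f-\mathsf H$ has a smooth periodic solution with $\int\phi\,\mathrm d\mu=0$. By elliptic regularity and the compactness of $\Theta\times\mathcal K$, we have $\mathsf H\ge cI$, and $\phi$ and its derivatives are bounded, uniformly in $(\theta,p)$.

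Apply (4.11) to this $\phi$ on $[0,K\Delta]$. Together with the bound on increments and $\sum_j\eta_j=1$, this yields
$$\|\widehat{\mathsf H}-\mathsf H\|_{L^j}\le C_j\big(T^{-1/2}+\Delta^{1/2}\big).$$
With $j=4s$, Markov's inequality shows that $\|\widehat{\mathsf H}-\mathsf H\|\le c/2$ outside an event of probability at most $C(T^{-1}+\Delta^{2s})$. On that exceptional event the error is bounded by the diameter of $\Theta$. On its complement $\widehat{\mathsf H}^{-1}$ is bounded, and projecting onto $\Theta$ does not increase the error. The theorem follows from (4.12). ∎

*Proof of Theorem 3.7.* If $\kappa s\ge\max\{2,\lambda/2\}$, then $\Delta^s\le\min\{\varepsilon^2,T^{-1/2}\}$. The upper bounds follow from Theorem 3.6.

For the lower bounds we use Le Cam's two-point argument. Suppose two admissible systems have parameters $\theta,\theta'$ and observation laws within $1/2$ in total variation. Under one of them, any estimator errs by at least $\|\theta-\theta'\|/2$ with probability at least $1/4$. Hence
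$$\mathcal R\ge\tfrac14\|\theta-\theta'\| .$$
Let $\theta$ be the center of $\Theta$.

*The term $T^{-1/2}$.* Fix $p\in\mathcal K$ and put $v(x)=g^+(x)(\theta'-\theta)f(x)$. Under $\theta'$, set $\widetilde Y=Y^\varepsilon+\varepsilon v(X^\varepsilon)$. The pair $(X^\varepsilon,\widetilde Y)$ solves (2.1) with parameter $\theta$, but with $\mathrm dW_t$ replaced by
$$\mathrm dW_t+\sigma^{-1}\big(Av(X^\varepsilon_t)+\varepsilon^2\nabla v(X^\varepsilon_t)\dot X^\varepsilon_t\big)\,\mathrm dt ,$$
and with the initial Gaussian law shifted by $\varepsilon v(x_0)$.

The added drift has at most linear growth in the noise, and its $L^2$ norm is at most $C\|\theta'-\theta\|$. By Girsanov's theorem, the relative entropy between the two observation laws is at most $C(1+T)\|\theta'-\theta\|^2$. Choose $\|\theta'-\theta\|=cT^{-1/2}$ with $c$ small. Pinsker's inequality then gives $\mathcal R\ge cT^{-1/2}/4$.

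*The term $\varepsilon^2$.* Assume the hypotheses of (ii). Take $N\ge(\lambda+3)/\kappa$ and $n\ge n_0(m,N)$. The interior of $\mathcal K$ contains a noise $p$ to which Theorem 3.2(i) applies. Fix $\delta>0$, independently of $\varepsilon$, so small that $p'=p_{0,\delta\beta}\in\mathcal K$. Since $D(p')=D(p)$, we have $b_{p'}=b_p$.

Put $\theta'=\theta-\delta\varepsilon^2\vartheta$, which lies in $\Theta$ for small $\varepsilon$. By (3.3), the drift of the system with parameters $(\theta',p')$ is
$$\theta'f-b_{p'}=(\theta f-b_p)-\varepsilon^2Q_{\delta\beta}.$$
The observation times form an $(\varepsilon^{2-\kappa},\varepsilon^{-\lambda})$-grid. By (3.1), the two observation laws are within $C\varepsilon\le1/2$ in total variation. Hence $\mathcal R\ge\delta\|\vartheta\|\varepsilon^2/4$.

Neither lower bound used $\Delta\le\varepsilon^\kappa$. ∎

## 5 Conclusion

We identified two obstructions to inference from samples that do not resolve the correlation time, for bounded elliptic systems driven by Ornstein–Uhlenbeck noise of sufficiently high dimension. The Lévy area can be exchanged for a drift along the brackets of the noise fields. The limit drift can be moved by order $\varepsilon^2$ along their double brackets. In the periodic models of Theorem 3.7(ii), the second obstruction determines the minimax rate, so observing beyond $T=\varepsilon^{-4}$ does not improve the order of the error within the prescribed polynomial horizon. For additive noise this obstruction is absent.

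The dimension $n_0$ depends on the prescribed order and is not explicit. The results therefore do not address a noise known to have a fixed small dimension, such as the two-dimensional example in [13, Section 5], whose coefficients are also unbounded. They also make no claim about continuous observations. It would be interesting to find the smallest dimension that hides the Lévy area up to a given horizon. The minimax rate for multiplicative models that fail (3.3) also remains open, as does a matching upper bound at a fixed sampling interval.
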